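\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\bP}{\overline\Phi}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\tp}{\tilde\varphi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[Moderate deviation of SGLD with heavy-tailed gradients]{Self-normalized Cram\'er-type Moderate Deviation of Stochastic Gradient Langevin Dynamics with Heavy-tailed Gradients}
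\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a self-normalized Cram\'er-type moderate deviation for the empirical measure of stochastic gradient Langevin dynamics (SGLD) when the stochastic gradient has only a moment of order $p\in(1,2]$. In particular, its variance may be infinite. Once the observed squared gradients are added to the normalizer, the relative error of the normal tail after $m$ steps of size $\eta$ is at most $C(1+x)\{(m\eta)^{-1/2}+(m\eta)^{1/2}\eta^{p-1}\}$. This bound and the resulting range of $x$ are optimal. For sub-Gaussian gradients the added term can be dropped, and the range of Dai, Fan and Lu grows from at most $o(\eta^{-1/8})$ to $o(\eta^{-1/2})$. A Berry--Esseen bound without logarithmic factor follows.
\end{abstract}

\maketitle

\section{Introduction}

Let $\psi(\omega,\zeta)$ be a possibly nonconvex loss, where $\omega\in\R^d$ is a parameter and $\zeta$ is a random vector with law $\nu$, and let $P(\omega)=\E\psi(\omega,\zeta)$. The SGLD algorithm of Welling and Teh \cite{WT} explores the low values of $P$ through the recursion
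\begin{equation}\label{sgld}
\omega_k=\omega_{k-1}-\eta G_k+\sqrt{\eta\delta}\,\xi_k,\qquad G_k=\nabla\psi(\omega_{k-1},\zeta_k).
\end{equation}
Here $\eta>0$ is the step size, $\delta>0$ is a fixed temperature, and $\omega_0$, $\zeta_k\sim\nu$ and $\xi_k\sim N(0,I_d)$, $k\ge1$, are independent. See \cite{RRT} for its use in optimization and \cite{TTV} for its fluctuations. For small $\eta$ the recursion follows the stochastic differential equation (SDE)
\begin{equation}\label{sde}
\mathrm dX_t=-\nabla P(X_t)\dif t+\sqrt\delta\dif\mathbf B_t,
\end{equation}
whose invariant law $\pi$ has density proportional to $e^{-2P/\delta}$. One therefore estimates $\pi(h)$ by
\[
\Pi_\eta(h)=\frac1m\sum_{k=0}^{m-1}h(\omega_k).
\]

A self-normalized Cram\'er-type moderate deviation (SNCMD) bounds the relative error of the normal approximation to the tail of a randomly normalized sum. For independent variables, Shao \cite{Shao} and Jing, Shao and Wang \cite{JSW} showed that no exponential moment is needed. Extensions to weak dependence and to martingales are given in \cite{CSWX,FGLS}. Jirak \cite{Jirak} recently reached the classical range $n^{1/6}$, with a normalizer computed from the data alone, for geometrically dependent stationary sequences with more than three moments.

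For stochastic algorithms with vanishing step size, the SNCMD results known to us all need light tails. The Euler--Maruyama scheme is treated in \cite{LTX,FHX}. Stochastic gradient descent with strongly convex loss and sub-Gaussian gradients is treated in \cite{CJLW}, in a range contained in $x=o((m\eta)^{1/4})$. The closest work is that of Dai, Fan and Lu \cite{DFL} on SGLD. They assume that $\nabla\psi$ is sub-Gaussian, and that it is Lipschitz and dissipative for every value of $\zeta$. Their theorem concerns $\eta^{-1}\ll m\ll\eta^{-2}$, and its widest range is $x=o(\eta^{-1/8})$. Gradient noise, however, is often observed to be heavy-tailed \cite{SSG}.

In this paper we prove an SNCMD for SGLD under a moment of any order $p\in(1,2]$, with regularity and dissipativity imposed only on the mean gradient $\nabla P$. The summands $h(\omega_k)$ may then have infinite variance. Under polynomial moments the statistic of \cite{DFL} can lose its normal tail at $x\asymp\sqrt{\ln m}$. We repair this by adding the observed quantity $\eta m^{-1}\sum_k|G_k|^2$ to the normalizer, which requires no knowledge of $p$. The normal tail is then valid for
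\[
x=o\big(\min\{(m\eta)^{1/2},\ (m\eta)^{-1/2}\eta^{1-p}\}\big),
\]
and this range cannot be enlarged. With only two moments it reaches $o(\eta^{-1/2})$ and allows $m=o(\eta^{-3})$. Self-normalization under infinite-variance gradients was used by Blanchet, Glynn and Yang \cite{BGY} to obtain non-Gaussian weak limits for stochastic gradient descent.

As in \cite{LTX,DFL}, the normalizer comes from Stein's equation. Instead of splitting the statistic into a martingale and a remainder, we estimate the joint Laplace transform of numerator and normalizer by the spectral method \cite{Nagaev,KM}. The squared gradients damp the large jumps and keep this transform finite. For \eqref{sde}, the principal eigenvalue vanishes on a parabola, which explains the absence of a term $x^3/\sqrt{m\eta}$. We transfer the eigenfunction to \eqref{sgld} by a corrector. Its multiplier appears in Xin and Zhang \cite[Proposition 7.3]{XZ}, where it is applied to the Langevin generator in $L^2$. We apply it to the Laplacian and obtain pointwise bounds. We also use reflection coupling \cite{LR,EGZ}, the rescaled norm of \cite{HM}, and the linearization of the square root familiar from \cite{Shao,JSW}.

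Section \ref{s2} states the results and Section \ref{s3} the auxiliary lemmas. The theorems are proved in Section \ref{s4}, and the lemmas in Sections \ref{s5} and \ref{s6} and the appendices.

We close with notation. Put $[\omega]=(1+|\omega|^2)^{1/2}$, and let $\bP=1-\Phi$ be the standard normal tail. We write $y\cdot y'=\sum_iy_iy_i'$, without conjugation for complex vectors. The Lipschitz constant of $u$ is $\Lip(u)$, and $\E[Z;A]=\E[Z1_A]$. Positive constants $c,C$, and those implied by $O(\cdot)$, may change at each occurrence. They depend only on the quantities $d,\delta,p,\kappa,L,K_1,K_2,M,M_1$ and a lower bound for $\sigma$, all introduced in Section \ref{s2}, and on parameters declared fixed. They never depend on $m$, $\eta$ or $x$. Statement numbers in \cite{DFL} refer to its arXiv version.

\section{Diffusion approximation and main results}\label{s2}

The covariance of $\nabla\psi$ need not exist, so we approximate \eqref{sgld} by \eqref{sde}, which does not involve it. Fix $p\in(1,2]$.

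\begin{assumption}\label{a1}
There are $L,K_1>0$ and $K_2\ge0$ such that, for all $\omega,\omega'\in\R^d$,
\begin{gather*}
|\nabla P(\omega)-\nabla P(\omega')|\le L|\omega-\omega'|,\\
(\omega-\omega')\cdot(\nabla P(\omega)-\nabla P(\omega'))\ge K_1|\omega-\omega'|^2-K_2 .
\end{gather*}
\end{assumption}

\begin{assumption}\label{a2}
The map $\nabla\psi$ is Borel, $\E\nabla\psi(\omega,\zeta)=\nabla P(\omega)$, and for some $M\ge1$,
\[
\E|\nabla\psi(\omega,\zeta)|^p\le M[\omega]^p\quad(\omega\in\R^d),\qquad \E e^{|\omega_0|/M}\le M .
\]
\end{assumption}

For example, these conditions on $\psi$ cover least squares with nondegenerate design when the data have $2p$ moments. Set
\[
T=m\eta,\qquad \e=\eta^{p-1},\qquad \rho=T^{-1/2}+\e T^{1/2}.
\]
Let $h$ be real and nonconstant with $\Lip(h)\le1$. Let $f$ be the solution, given by Lemma \ref{stein}, of Stein's equation
\[
\LL f=h-\pi(h),\qquad \LL=-\nabla P\cdot\nabla+\tfrac\delta2\tr\nabla^2 .
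\]
Put $v=\delta|\nabla f|^2$ and $\sigma^2=\pi(v)>0$. We center by a number $\mu_\eta$ and normalize by a Borel function $v_\eta$ such that, for some $M_1$,
\begin{equation}\label{adm}
|\mu_\eta-\pi(h)|\le M_1\e,\qquad 0\le v_\eta\le M_1,\qquad |v_\eta(\omega)-v(\omega)|\le M_1\e[\omega]^p .
\end{equation}
The basic choice is $(\mu_\eta,v_\eta)=(\pi(h),v)$. For $\kappa\ge0$ define
\[
\mathcal Y^\kappa_\eta=\frac1m\sum_{k=0}^{m-1}v_\eta(\omega_k)+\frac{\kappa\eta}m\sum_{k=1}^m|G_k|^2,\qquad
\W^\kappa_\eta=\frac{\sqrt{m\eta}\,(\Pi_\eta(h)-\mu_\eta)}{\sqrt{\mathcal Y^\kappa_\eta}} .
\]
If the denominator vanishes, the ratio is $+\infty$, $0$ or $-\infty$ according to the sign of the numerator. Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} and \eqref{adm} hold, and let $\kappa>0$. There are $c,C>0$ such that, for all $m$, $\eta$ and $x\ge0$ with $(1+x)\rho\le c$,
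\begin{equation}\label{cramer}
\Big|\frac{\PP(\W_\eta^\kappa>x)}{1-\Phi(x)}-1\Big|\le C(1+x)\Big(\frac1{\sqrt{m\eta}}+\sqrt{m\eta}\,\eta^{p-1}\Big).
\end{equation}
The bound also holds for $-\W_\eta^\kappa$.
\end{theorem}

The next theorem allows $\kappa=0$. By \emph{the setting of \cite{DFL}} we mean the following. The inequalities of Assumption \ref{a1} hold for $\nabla\psi(\cdot,\zeta)$ for every $\zeta$, the vector $\nabla\psi(0,\zeta)$ is sub-Gaussian, and $\omega_0$ has the invariant law of \eqref{sgld}. Moreover $\mu_\eta=\hat\pi(h)$ and $v_\eta=\delta|\nabla\hat f|^2$. Here $\hat\pi$ and $\hat f$ are the invariant law and the Stein solution of the SDE with drift $-\nabla P$ and covariance $\delta I_d+\eta\Sigma$, where $\Sigma(\omega)=\cov\nabla\psi(\omega,\zeta)$. Then $\W_\eta^0$ is exactly the statistic of \cite[Theorem 2.5]{DFL}.

\begin{theorem}\label{light}
Let $\kappa\ge0$, $x\ge0$ and $(1+x)\rho\le c$.
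\begin{itemize}
\item[(i)] Under Assumptions \ref{a1} and \ref{a2} and \eqref{adm},
\[
|\PP(\W_\eta^\kappa>x)-\bP(x)|\le C(1+x)\rho\,\bP(x)+C(1+x)^p\rho^p .
\]
\item[(ii)] If in addition $\sup_k\E e^{|G_k|/M}\le M$, then \eqref{cramer} holds.
\item[(iii)] In the setting of \cite{DFL}, \eqref{cramer} holds with $p=2$.
\end{itemize}
All three statements also hold for $-\W_\eta^\kappa$.
\end{theorem}

A Berry--Esseen bound follows.

\begin{theorem}\label{be}
Under Assumptions \ref{a1} and \ref{a2} and \eqref{adm}, for every $\kappa\ge0$,
\[
\sup_{x\in\R}|\PP(\W_\eta^\kappa\le x)-\Phi(x)|\le C\rho .
\]
For $m\asymp\eta^{-p}$ the right side is of order $\eta^{(p-1)/2}$.
\end{theorem}

The last theorem shows that the bound and range in Theorem \ref{main} are optimal over the class of models considered, and that $\kappa>0$ is needed.

\begin{theorem}\label{sharp}
Take $(\mu_\eta,v_\eta)=(\pi(h),v)$.
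\begin{itemize}
\item[(i)] For each $p\in(1,2]$ there are $P,h,\omega_0,\delta,M$ and $c>0$ with the following property. For every small $\eta$, some $(\psi,\nu)$ satisfies Assumptions \ref{a1} and \ref{a2} and
\[
\PP(\W_\eta^\kappa>x)\le e^{-(1+x)\rho}\,\bP(x)
\]
for all $\kappa\ge0$, $m$ and $x\ge0$ with $(1+x)\rho\le c$.
\item[(ii)] For each $\alpha>2$ there is a fixed model satisfying both assumptions with $p=2$, whose gradients have all moments of order below $\alpha$, such that $\PP(\W_\eta^0>x)/\bP(x)\to\infty$ at $x=\sqrt{(2\alpha+1)\ln m}$ as $\rho\to0$.
\item[(iii)] There is a fixed model in the setting of \cite{DFL}, with $\Sigma=0$, such that, as $m\eta\to\infty$ and $m\eta^2\to0$, eventually
\[
\sup_x|\PP(\W^0_\eta\le x)-\Phi(x)|\ge c\,(m\eta\ln(m\eta))^{-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $x\ge1$, the bound of Theorem \ref{light}(iii) is at most a constant times that of \cite[Theorem 2.5(ii)]{DFL}. Theorems 2.5(i) and 2.6 of \cite{DFL} state the rate $m^{-1/4}\ln m$. If $m\le\eta^{-2+\gamma}$ for some $\gamma>0$, this is of smaller order than the lower bound in Theorem \ref{sharp}(iii). Those two statements therefore need an additional term in that regime, and $(m\eta)^{-1/2}$ supplies it.
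\end{remark}

\begin{remark}
As in \cite{DFL}, the normalizer involves $\nabla f$, although by \eqref{adm} an approximation suffices. We do not track the dependence of the constants on $d$ and $\delta$.
\end{remark}

\section{Auxiliary lemmas for the proof}\label{s3}

Since $\eta\le\e\le\rho^2$ when $\rho\le1$, we assume from now on that $\eta$ is small. The assumptions give
\begin{equation}\label{diss}
|\nabla P(\omega)|\le C[\omega],\qquad \omega\cdot\nabla P(\omega)\ge\tfrac{K_1}2[\omega]^2-C,\qquad \pi(e^{3|\cdot|})\le C .
\end{equation}
Let $H$ be convolution with $N(0,\eta\delta I_d)$, and write $G=\nabla\psi(\omega,\zeta)$. The transition operator of \eqref{sgld} is $\mathcal Pu(\omega)=\E Hu(\omega-\eta G)$.

\begin{lemma}\label{mom}
We have $\sup_k\mathcal P^k[\cdot]^p(\omega)\le C[\omega]^p$ and $\sup_k\E|G_k|^p\le C$.
\end{lemma}
\begin{proof}
The function $[\cdot]^p$ has a bounded Hessian and a $(p-1)$-H\"older gradient. By \eqref{diss},
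\[
\mathcal P[\cdot]^p(\omega)\le[\omega]^p-p\eta[\omega]^{p-2}\omega\cdot\nabla P(\omega)+C\eta^p[\omega]^p+C\eta\le(1-c\eta)[\omega]^p+C\eta .
\]
Iterate and use Assumption \ref{a2}.
\end{proof}

\begin{lemma}\label{erg}
Fix $\gamma>0$. If $t_0$ is large in terms of $\gamma$, $\eta$ is small in terms of $\gamma$ and $t_0$, and $n=\lceil t_0/\eta\rceil$, then $|\mathcal P^nu(\omega)-\pi(u)|\le\gamma[\omega]$ for all $\omega$ and all Borel $u$ with $|u|\le1$.
\end{lemma}
\begin{proof} See Appendix \ref{appB}. \end{proof}

\begin{lemma}\label{stein}
There is a real linear operator $\mathcal S$ such that, for each complex Lipschitz function $\phi$, the function $u=\mathcal S\phi$ is $C^2$ and
\[
u(0)=0,\qquad \LL u=\phi-\pi(\phi),\qquad \|\nabla u\|_\infty+\|\nabla^2u\|_\infty\le C\Lip(\phi).
\]
If $\phi$ is also bounded, then $|u(\omega+y)-u(\omega)|\le C\|\phi\|_\infty\ln(1+|y|)$. We take $f=\mathcal Sh$.
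\end{lemma}

For $z,s\in\mathbb C$ put $\beta=z^2/2-s$ and $q=z(h-\pi(h))-sv$.

\begin{lemma}\label{eig}
On a set $\{|z|+|s|<c\}$ there is a holomorphic function $A$, real for real arguments, with $|A|\le C$ and $A(0,0)=\sigma^2$, such that the following holds. For each $(z,s)$ in this set there is $\varphi\in C^2$ with $\varphi(0)=1$ and
\begin{gather}
\LL\varphi+q\varphi=\Lambda\varphi,\qquad \Lambda=\beta A(z,s),\label{e1}\\
|\nabla\varphi|+\|\nabla^2\varphi\|\le C(|z|+|s|)|\varphi|,\label{e2}\\
|\varphi(\omega+y)|\le|\varphi(\omega)|\,e^{C_1|\re z||y|}(1+|y|)^{C_1|\beta|}.\label{e3}
\end{gather}
\end{lemma}
\begin{proof}[Proofs of Lemmas \ref{stein} and \ref{eig}] See Section \ref{s5}. \end{proof}

Now write
\[
S=\eta\sum_{k=0}^{m-1}(h(\omega_k)-\mu_\eta),\qquad V=\eta\sum_{k=0}^{m-1}v_\eta(\omega_k),\qquad J_k=\eta|G_k|,\qquad Q=\sum_{k=1}^mJ_k^2 .
\]
Then $0\le V\le M_1T$, and $\{\W^\kappa_\eta>x\}=\{S>x\sqrt{V+\kappa Q}\}$ for $x\ge0$. For a Borel function $\chi:[0,\infty)\to\mathbb C$, which we call a penalty, put $\X=\prod_{k=1}^m\chi(J_k)$. The central estimate is the following.

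\begin{lemma}\label{key}
Fix $B\ge2$. There are $c_0,c_1,C>0$ with the following property. Let $\lambda>0$, $z,s\in\mathbb C$ and $r=\lambda+|z|+|s|$. Suppose that $\eta,r\le c_1$, $|\re z|\le B\lambda$, $\e|\beta|\le\lambda$, and
\begin{equation}\label{pen}
|\chi(J)|\le\min\{1,Be^{-\lambda^2J^2/B}\},\qquad|1-\chi(J)|\le Br^2J^2\qquad(J\ge0).
\end{equation}
Let $D=\{\omega:\lambda\eta[\omega]\le c_0\}$ and $\mathcal E=\{\omega_0,\dots,\omega_{m-1}\in D\}$. Then
\begin{gather}
\E[e^{zS-sV}\X;\mathcal E]=e^{T\Lambda+\mathcal R},\qquad|\mathcal R|\le Cr\big\{1+T\e(1+|\beta|/\lambda)\big\},\label{k1}\\
\E[|\X|;\mathcal E^c]\le Cme^{-c_0/\eta}.\label{k2}
\end{gather}
\end{lemma}

For $x\ge0$ put $\lambda_x=(1+x)/\sqrt T$ and $\Delta=(1+x)\rho$. If $\Delta\le1$, then
\begin{equation}\label{rel}
\e\le\lambda_x\le\Delta=\lambda_x(1+T\e),\qquad m\le\eta^{-3},\qquad \eta^{-1}\ge\rho^{-2}=(1+x)^2/\Delta^2 .
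\end{equation}
Consequently, for any fixed $c',C'>0$ and all sufficiently small $\Delta$,
\begin{equation}\label{negl}
me^{-c'/\eta}\le C\rho\,e^{-c'/(2\eta)}\le C\rho\,e^{-C'(1+x)^2}.
\end{equation}
Fourier inversion of \eqref{k1} gives a tail estimate for the penalized measure.

\begin{lemma}\label{tail}
Fix $B_0\ge2$ and $\kappa\ge0$. Let $\chi(J)=1_{\{\lambda_xJ\le1\}}$, or $\chi(J)=e^{-b\lambda_x^2J^2}$ with $B_0^{-1}\le b\le B_0$. If $\Delta\le c$ and $0\le x'\le B_0(1+x)$, then
\[
\big|\E[\X;S>x'\sqrt{V+\kappa Q}]-\bP(x')\big|\le C\Delta\,\bP(x').
\]
\end{lemma}
\begin{proof}[Proofs of Lemmas \ref{key} and \ref{tail}] See Section \ref{s6}. \end{proof}

\begin{lemma}\label{mod}
In the setting of \cite{DFL}, condition \eqref{adm} holds with $p=2$.
\end{lemma}
\begin{proof} See Appendix \ref{appA}. \end{proof}

\section{Proof of main results}\label{s4}

The statements for $-\W^\kappa_\eta$ follow on replacing $(h,\mu_\eta)$ by $(-h,-\mu_\eta)$. We use the standard facts that $e^{x^2/2}\bP(x)$ is decreasing and of order $1/(1+x)$ on $[0,\infty)$, and that $\bP(x+t)\le e^{-t(1+x)/3}\bP(x)$ for $x,t\ge0$.

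\begin{proof}[Proof of Theorem \ref{light}]
Lemma \ref{tail} with the indicator penalty gives
\[
|\PP(\W_\eta^\kappa>x)-\bP(x)|\le C\Delta\bP(x)+\sum_{k=1}^m\PP(\lambda_xJ_k>1).
\]
By Lemma \ref{mom} and \eqref{rel}, the sum is at most $CT\e\lambda_x^p\le C\Delta^p$. This proves (i). In case (ii) the sum is at most $Mme^{-1/(M\eta)}$, and \eqref{negl} applies.

In case (iii), \cite[Lemma 6.1]{DFL} gives $\sup_k\E e^{c|\omega_k|^2}\le C$ for the chain started at $0$, and hence for the stationary chain by ergodicity \cite[Lemma 3.2]{DFL}. Also $|\nabla\psi(\omega,\zeta)|\le L|\omega|+|\nabla\psi(0,\zeta)|$. Together with Lemma \ref{mod}, this verifies the hypotheses of (ii) with $p=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $x\le1$ use Theorem \ref{light}(i). Let $x\ge1$. The lower bound follows from Lemma \ref{tail}, because $0\le\X\le1$. For the upper bound put
\[
p'=p/(p-1),\qquad B_1=(p'+3)/\sqrt\kappa,\qquad Q_i=2^i\sigma^2B_1^2T\quad(i\ge0).
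\]

\textit{a) The event $Q<Q_0$.} Let $Z=\lambda_x^2Q$ and $b=\kappa/(16M_1)$. Since $x^2\kappa Q\ge\kappa TZ/4\ge4bZV$, the inequalities $\W_\eta^\kappa>x$ and $Z\ge j$ imply $S>x_j\sqrt V$, where $x_j=(x^2+4bj)^{1/2}$. We write $1=e^{-bZ}+e^{bZ}(e^{-bZ}-e^{-2bZ})$ and split the second term according to $j\le Z<j+1$. This yields
\begin{align*}
\PP(\W_\eta^\kappa>x,Q<Q_0)\le{}&\E[e^{-bZ};S>x\sqrt V]\\
&+\sum_{0\le j\le\lambda_x^2Q_0}e^{b(j+1)}\E[e^{-bZ}-e^{-2bZ};S>x_j\sqrt V].
\end{align*}
In the sum, $x_j\le C(1+x)$. Apply Lemma \ref{tail} with $0$ in place of $\kappa$, once with parameter $b$ and once with $2b$. The main terms cancel, so the $j$th expectation is at most $C\Delta\bP(x_j)\le C\Delta e^{-2bj}\bP(x)$. Hence
\[
\PP(\W_\eta^\kappa>x,Q<Q_0)\le(1+C\Delta)\bP(x).
\]

\textit{b) The event $Q\ge Q_0$.} Let $P_i=\PP(\W_\eta^\kappa>x,\ Q_i\le Q<2Q_i)$. Apply Lemma \ref{key} with
\[
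\lambda=x/\sqrt{Q_i}\le C\lambda_x,\qquad z=B_1\lambda,\qquad s=0,\qquad\chi(J)=e^{-\lambda^2J^2}.
\]
For small $\Delta$ we have, uniformly in $i$, $|\beta|\le\lambda$, $|\mathcal R|\le C\Delta$ and $T\Lambda\le T\sigma^2z^2\le x^2$. On the event defining $P_i$ we have $\X\ge e^{-2x^2}$ and $zS\ge(p'+3)x^2$. By \eqref{k1}, \eqref{k2} and \eqref{negl},
\[
P_i\le Ce^{2x^2}\big(e^{-(p'+3)x^2+x^2}+me^{-c_0/\eta}\big)\le Ce^{-p'x^2}.
\]
On the other hand $Q^{p/2}\le\sum_kJ_k^p$, so Lemma \ref{mom} gives
\[
P_i\le CT\e Q_i^{-p/2}\le C2^{-ip/2}(\e\sqrt T)\,T^{-(p-1)/2}\le C2^{-ip/2}\rho^p .
\]
Multiplying these two bounds with exponents $1/p'$ and $1/p$ gives $P_i\le C2^{-i/2}\rho e^{-x^2}$. Thus $\sum_iP_i\le C\rho\bP(x)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{be}]
We may assume that $\rho$ is small. Let $x_0=\sqrt{2\ln(1/\rho)}$. Since $p>1$, we have $(1+x_0)^p\rho^p\le C\rho$. Theorem \ref{light}(i) therefore bounds the error of both tails by $C\rho$ on $[0,x_0]$. Beyond $x_0$, all the tails are at most $C\rho$ by monotonicity.
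\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Throughout, $\delta=1$.

(i) Let $d=2$, $h(\omega)=(\omega^{(1)}+\cos\omega^{(2)})/2$ and $\omega_0=(-M_0,0)$, where $M_0$ will be chosen large. Let $\eta\le1/2$ be so small that $a=1-M_0\e\ge1/2$. Take
\[
\psi(\omega,\zeta)=\tfrac12(\omega^{(1)})^2+\tfrac\zeta2(\omega^{(2)})^2,\qquad
\PP(\zeta=2/\eta-a)=1-\PP(\zeta=a)=\frac{(1-a)\eta}{2-2a\eta}.
\]
Then $\E\zeta=1$ and $\E|\zeta|^p\le1+4M_0$. So $P=|\omega|^2/2$, and the assumptions hold with $M$ depending only on $M_0$. The constants $c_2,c_3,C_2,C_3$ below do not depend on $M_0$.

We compare with the chain started at $0$ in which $\zeta\equiv a$, and mark its quantities by a prime. The Ornstein--Uhlenbeck formula gives
\[
\pi'(h)=\tfrac12e^{-1/(4a)},\qquad v'(\omega)=\frac14+\Big(\frac1{2a}\int_0^1\sin(t\omega^{(2)})e^{-(1-t^2)/(4a)}\dif t\Big)^2 .
\]
Setting $a=1$ gives $\pi(h)$ and $v$. Both $v$ and $v'$ take values in $[1/4,5/4]$ and depend only on $|\omega^{(2)}|$. Since $1-\eta\zeta=\pm(1-\eta a)$, the chains can be coupled so that their second coordinates have equal absolute values and their first coordinates differ by $M_0(1-\eta)^k$. For $T\ge1$ it follows that
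\[
S\le S'-c_2M_0(1+T\e),\qquad\sqrt V\ge\sqrt{V'}-C_2M_0\e\sqrt T .
\]
If $x/\sqrt T\le c_2/(2C_2)$, then $\W_\eta^\kappa>x$ implies $S'/\sqrt{V'}>x+c_3M_0\rho$. The primed chain is Gaussian and satisfies the hypotheses of Theorem \ref{light}(ii) with constants independent of $M_0$. So for $\Delta$ small enough in terms of $M_0$,
\[
\PP(\W_\eta^\kappa>x)\le(1+C_3\Delta)\bP(x+c_3M_0\rho)\le e^{(C_3-c_3M_0/3)\Delta}\,\bP(x).
\]
Choose $M_0=3(C_3+1)/c_3$.

(ii) Let $d=1$, $\psi=\omega^2/2-\zeta\omega$, $h(\omega)=\omega$ and $\omega_0=0$. Let $\zeta$ be symmetric with $\PP(|\zeta|>t)=t^{-\alpha}$ for $t\ge1$. Then $v=1$ and
\[
S=\sum_{k=1}^{m-1}\big(1-(1-\eta)^{m-k}\big)(\eta\zeta_k+\sqrt\eta\,\xi_k).
\]
For $T\ge2$ the first coefficient is at least $1/2$. By symmetry, for $x\ge1$,
\[
\PP(\W_\eta^0>x)\ge\tfrac12\PP(\eta\zeta_1>2x\sqrt T)\ge\tfrac14(2xm)^{-\alpha}.
\]
At the stated $x$ we have $\bP(x)\le m^{-\alpha-1/2}$, and the claim follows.

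(iii) Let $d=2$, $\psi=|\omega|^2/2$, $f=\omega^{(1)}+(1+(\omega^{(2)})^2)^{1/2}-1$ and $h=\LL f$. This $h$ is Lipschitz, and rescaling it does not change $\W_\eta^0$. We have $v=2-(1+(\omega^{(2)})^2)^{-1}\in[1,2]$. Also $\cov_\pi(f,v)>0$, because $f-\omega^{(1)}$ and $v$ both increase strictly with $|\omega^{(2)}|$.

Each coordinate of the stationary chain is Gaussian with covariance $(1-\eta)^{|k|}/(2-\eta)$ at lag $k$. Hence $\E S=O(T\eta)$, and $S,V$ are $C\sqrt T$-Lipschitz functions of a standard Gaussian vector. By dominated convergence and reversibility, with $X_0\sim\pi$,
\[
T^{-1}\cov(S,V)\to2\int_0^\infty\cov(h(X_0),v(X_t))\dif t=-2\cov_\pi(f,v).
\]
Expand $V^{-1/2}$ about $\E V$, using $V\ge T$ and Gaussian concentration. We get
\[
\E\W_\eta^0=\frac{\E S}{(\E V)^{1/2}}-\frac{\cov(S,V)}{2(\E V)^{3/2}}+O(T^{-1})=\frac{\cov_\pi(f,v)+o(1)}{\sigma^3\sqrt T}.
\]
The variables $\W_\eta^0$ are uniformly sub-Gaussian. If $\mathfrak d$ is the Kolmogorov distance in question, then $|\E\W_\eta^0|\le2t\mathfrak d+Ce^{-ct^2}$ for all $t>0$. Take $t$ to be a large multiple of $\sqrt{\ln T}$.
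\end{proof}

\section{Proof of Lemmas \ref{stein} and \ref{eig}}\label{s5}

Couple two solutions $X,X'$ of \eqref{sde} by reflection \cite{LR} until their meeting time $\tau$, and let them agree afterwards. Put $R_t=|X_t-X_t'|$, $b_0=L+K_1+K_2$ and $K=K_1/2$. Before $\tau$, the process $R$ has quadratic variation rate $4\delta$ and drift at most $\min\{LR,K_2/R-K_1R\}\le b_0-2KR$. Define $F_0,F_1$ by $F_0(0)=0$ and
\[
F_0'(R)=\frac1{2\delta}\int_0^\infty\exp\Big\{\frac{(b_0-KR)t-Kt^2/2}{2\delta}\Big\}\dif t,\qquad F_1(R)=\frac{R+b_0F_0(R)}K .
\]
Both functions are increasing and concave, $F_0'(R)\le C/(1+R)$, and
\begin{equation}\label{ode}
2\delta F_j''(R)+(b_0-KR)F_j'(R)=-R^j,\qquad j=0,1 .
\end{equation}
It\^o's formula and localization give
\begin{equation}\label{coup}
\E\tau\le F_0(R_0)\le C\ln(1+R_0),\qquad\E\int_0^\tau R_t\dif t\le F_1(R_0)\le CR_0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{stein}]
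Let $u(\omega)$ be $-\int_0^\infty(\E_\omega\phi(X_t)-\pi(\phi))\dif t$ minus its value at $0$. Taking $X_0'\sim\pi$ in \eqref{coup} shows that the integral converges absolutely. The bound $\Lip(u)\le C\Lip(\phi)$ and the logarithmic bound also follow from \eqref{coup}.

The process $u(X_t)-\int_0^t(\phi(X_{t'})-\pi(\phi))\dif t'$ is a martingale. On any ball, the Dirichlet problem for $\LL$ with H\"older right side $\phi-\pi(\phi)$ and continuous boundary data $u$ has a classical solution \cite[Theorem 6.13]{GT}. Optional stopping identifies it with $u$. Thus $u\in C^2$ and $\LL u=\phi-\pi(\phi)$.

To bound the Hessian, fix $y$ and consider the bounded function $u_y=u(\cdot+y)-u$. It satisfies
\[
\LL u_y(\omega)=\phi(\omega+y)-\phi(\omega)+(\nabla P(\omega+y)-\nabla P(\omega))\cdot\nabla u(\omega+y),
\]
so $\|\LL u_y\|_\infty\le C|y|\Lip(\phi)$. Dynkin's formula at time $\tau$ gives
\[
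|u_y(\omega)-u_y(\omega')|\le2\|\LL u_y\|_\infty\E\tau\le C\Lip(\phi)|y||\omega-\omega'| .
\]
Hence $\Lip(\nabla u)\le C\Lip(\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{eig}]
We seek $\varphi=\exp(-zf+\beta u)$. Direct substitution gives
\[
\frac{\LL\varphi}{\varphi}+q=\beta\big(\LL u+\Psi(u)\big),\qquad
\Psi(u)=v-z\delta\,\nabla f\cdot\nabla u+\tfrac{\delta\beta}2\,\nabla u\cdot\nabla u .
\]
Consider the Banach space of complex $C^2$ functions with $u(0)=0$ and finite norm $\|\nabla u\|_\infty+\|\nabla^2u\|_\infty$. The function $v$ is bounded and Lipschitz. By Lemma \ref{stein}, for small $|z|+|s|$ the map $u\mapsto-\mathcal S\Psi(u)$ is a $\frac12$-contraction of a ball of fixed radius. Its fixed point is a uniform limit of polynomials in $(z,s)$. It is therefore holomorphic in $(z,s)$, and it is real for real arguments.

Put $A=\pi(\Psi(u))$. Then $\LL u+\Psi(u)=A$, which is \eqref{e1}, and $A(0,0)=\pi(v)$. The derivative bounds on $f$ and $u$ give \eqref{e2}. Finally, $f$ is real and Lipschitz and $|\Psi(u)|\le C$, so the logarithmic bound of Lemma \ref{stein} gives \eqref{e3}.
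\end{proof}

\section{Estimation of the remainder $\mathcal R$ and of the penalized tail}\label{s6}

Until the end of the proof of Lemma \ref{key} we work under its hypotheses. Constants may depend on $B$. The number $c_0$ is fixed in Lemma \ref{lyap}, and $c_1$ is chosen last. Put $q_\eta=z(h-\mu_\eta)-sv_\eta$ and
\[
\K u(\omega)=1_D(\omega)\,e^{\eta q_\eta(\omega)}\,\E\big[\chi(\eta|G|)\,Hu(\omega-\eta G)\big].
\]
By the Markov property, the left side of \eqref{k1} equals $\E\K^m1(\omega_0)$. Let $|\K|$ be the positive operator obtained by replacing $e^{\eta q_\eta}\chi$ by its modulus.

We have $|h-\mu_\eta|\le C_4[\omega]$ for some constant $C_4$. Define
\[
U(\omega)=[\omega]^pe^{a[\omega]},\qquad a=(1+C_1B+16C_4B/K_1)\lambda .
\]
For small $c_1$ we have $a\le1/(2M)$, and so $\E U(\omega_0)+\pi(U)\le C$. By \eqref{pen},
\begin{equation}\label{pen2}
|\chi(J)|e^{aJ}\le C,\qquad|1-\chi(J)|\le\min\{2,Br^2J^2\}\le CrJ^p .
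\end{equation}
We need two preparatory lemmas.

\begin{lemma}\label{lyap}
For suitable $c_0$, we have $\eta\re q_\eta\le C$ on $D$ and $|\K|^kU\le e^{-ck\eta}U+C$ for all $k\ge0$. Only the first inequality of \eqref{pen} is needed.
\end{lemma}

\begin{proof}
Let $\varrho=a+1/[\omega]$ and $\ell=\varrho[\omega]=1+a[\omega]$. Then
\[
|\nabla U|\le C\varrho U,\qquad\|\nabla^2U\|\le C\varrho^2U,\qquad U(\omega+y)\le U(\omega)(1+|y|/[\omega])^pe^{a|y|}.
\]
For every $\gamma>0$ we also have $U/[\omega]\le\gamma U+C_\gamma$. By Taylor's formula, for small $a$,
\begin{equation}\label{HU}
HU\le(1+C\eta\varrho^2)U\le(1+K_1\eta/16)U+C\eta .
\end{equation}
Next, for all $y\in\R^d$,
\begin{equation}\label{tayU}
|\chi(|y|)|\,U(\omega+y)\le U(\omega)+y\cdot\nabla U(\omega)+C(\varrho|y|)^pU(\omega).
\end{equation}
If $\varrho|y|\le1/2$, this follows from Taylor's formula and $|\chi|\le1$. If $\varrho|y|>1/2$, both the left side and $|y\cdot\nabla U|$ are at most $C(\varrho|y|)^pU$, by the first bound in \eqref{pen2}.

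By \eqref{diss}, $\nabla P\cdot\nabla U\ge(K_1\ell/2-C/[\omega])U$. On $D$ we have $\eta\ell\le\eta+Cc_0$. Take $y=-\eta G$ in \eqref{tayU}. For small $c_0$ and $\eta$ we obtain, on $D$,
\begin{align*}
\E\big[|\chi(\eta|G|)|U(\omega-\eta G)\big]&\le\big(1-\tfrac{K_1}2\eta\ell+C(\eta\ell)^p\big)U+C\eta U/[\omega]\\
&\le\big(1-\tfrac{K_1}4\eta\ell\big)U+C\eta .
\end{align*}
Finally $\re q_\eta\le C_4B\lambda[\omega]+M_1|s|\le K_1\ell/16$. Together with \eqref{HU}, this gives $|\K|U\le e^{-K_1\eta/8}U+C\eta$. Iteration finishes the proof.
\end{proof}

\begin{lemma}\label{corr}
There is a function $\tp$ such that
\[
|\tp-1|\le CrU,\qquad|\K\tp-e^{\eta\Lambda}\tp|\le C\eta\e r(1+|\beta|/\lambda)U .
\]
\end{lemma}

\begin{proof}
\textit{a) The corrector.} The function $\mathfrak n(t)=(1-e^{-t})^{-1}-t^{-1}$ satisfies
\begin{equation}\label{mult}
\mathfrak n(t)=1-\int_0^1e^{-t't}\dif t'+e^{-t}\mathfrak n(t).
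\end{equation}
Put $t=\xi\cdot\xi/2$ with $\xi\in\mathbb C^d$ and $|\operatorname{Im}\xi|\le1$. If $\re t=0$, then $|t|\le1$, so the poles $2\pi ik$, $k\ne0$, are avoided. The last term of \eqref{mult} is thus holomorphic near this tube and has Gaussian decay in it. Shifting the contour shows that its inverse Fourier transform is $O(e^{-|y|})$. Hence $\mathfrak n(|\xi|^2/2)$ is the Fourier transform of a signed measure whose variation integrates $e^{|y|/2}$.

Let $N$ be convolution with the image of this measure under $y\mapsto\sqrt{\eta\delta}\,y$. Let $\bar H$ be convolution with $\int_0^1N(0,t'\eta\delta I_d)\dif t'$. By \eqref{mult}, $(I-H)N=I-\bar H$.

Take $\varphi$ from Lemma \ref{eig}, with $c_1$ so small that $C_1|\beta|\le p-1$. Set
\[
\phi=\tfrac\delta2\tr\nabla^2\varphi=\nabla P\cdot\nabla\varphi-(q-\Lambda)\varphi,\qquad\tp=\varphi-\eta N\phi,\qquad\phi_1=\phi-N\phi .
\]
By \eqref{e2}, the first expression for $\phi$ gives $|\phi|\le Cr|\varphi|$. The second shows that $\phi$ is locally Lipschitz with $|\nabla\phi|\le Cr[\omega]|\varphi|$ almost everywhere. By \eqref{e3}, a shift by $y$ multiplies these bounds by at most $e^{3|y|}$. So for small $\eta$,
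\begin{equation}\label{phi1}
|N\phi|+|\phi_1|\le Cr|\varphi|,\qquad|\nabla\phi_1|\le Cr[\omega]|\varphi| .
\end{equation}
Since $H\varphi-\varphi=\eta\bar H\phi$, we have the exact identities
\begin{equation}\label{exact}
H\tp=\tp+\eta\phi=\varphi+\eta\phi_1 .
\end{equation}
Moreover, \eqref{e2}, \eqref{e3} and \eqref{phi1} give $|\tp-1|\le Cr(1+|\omega|)^pe^{a|\omega|}\le CrU$.

\textit{b) The gradient step.} For $y\in\R^d$ and $J=|y|$ we claim that
\begin{align}
|\chi(J)\varphi(\omega+y)-\varphi(\omega)-y\cdot\nabla\varphi(\omega)|&\le CrJ^p|\varphi(\omega)|,\label{t1}\\
|\chi(J)\phi_1(\omega+y)-\phi_1(\omega)|&\le Cr([\omega]J)^{p-1}|\varphi(\omega)| .\label{t2}
\end{align}
For $J\le1$, \eqref{t1} follows from Taylor's formula, \eqref{e2} and \eqref{pen2}. For $J>1$ we have
\[
|\varphi(\omega+y)-\varphi(\omega)|\le CrJ^pe^{aJ}|\varphi(\omega)|,\qquad|y\cdot\nabla\varphi(\omega)|\le CrJ^p|\varphi(\omega)|,
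\]
and \eqref{pen2} again gives \eqref{t1}. For \eqref{t2}, use the gradient bound in \eqref{phi1} if $[\omega]J\le1$, and the bound on $|\phi_1|$ otherwise, each together with \eqref{e3} and \eqref{pen2}.

\textit{c) Conclusion.} Write $\mathfrak e=\eta\e r[\omega]^p|\varphi(\omega)|$. Take $y=-\eta G$ in \eqref{t1} and \eqref{t2}, and note that $2p-2\le p$. By \eqref{exact},
\begin{align*}
\E[\chi(\eta|G|)H\tp(\omega-\eta G)]&=\tp+\eta\phi-\eta\nabla P\cdot\nabla\varphi+O(\mathfrak e)\\
&=\tp-\eta(q-\Lambda)\varphi+O(\mathfrak e)\\
&=(1-w)\tp+O(\mathfrak e),\qquad w=\eta(q_\eta-\Lambda).
\end{align*}
The last line uses \eqref{adm}, $|w|\le C\eta r[\omega]$ and $|\tp-\varphi|\le C\eta r|\varphi|$. On $D$ we have $\re w\le C$, and hence $|e^w(1-w)-1|\le C|w|^p$. Therefore $|\K\tp-e^{\eta\Lambda}\tp|\le C\mathfrak e$ on $D$. This also holds off $D$, where $\K\tp=0$ and $1\le(\lambda\eta[\omega]/c_0)^p$. Finally, \eqref{e3} and Bernoulli's inequality give
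\[
|\varphi(\omega)|\le e^{C_1B\lambda|\omega|}(1+C_1|\beta||\omega|)\le C(1+|\beta|/\lambda)e^{a[\omega]} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
We have $1_{D^c}\le e^{-c_0/\eta}U$. Split $\mathcal E^c$ according to the first exit from $D$, and apply Lemma \ref{lyap} with $z=s=0$. This gives \eqref{k2}.

We turn to \eqref{k1}. If $|u|\le1$, then $|\K u-\mathcal Pu|\le C\eta rU$. On $D$ this follows from $|e^{\eta q_\eta}-1|\le C\eta r[\omega]$ and \eqref{pen2}, and off $D$ from $1\le\lambda\eta[\omega]/c_0$. The identity $\K^n-\mathcal P^n=\sum_{j<n}\K^j(\K-\mathcal P)\mathcal P^{n-1-j}$ and Lemma \ref{lyap} then give
\begin{equation}\label{duh}
|\K^nu-\mathcal P^nu|\le Cn\eta rU\qquad(|u|\le1).
\end{equation}

For $\alpha\in(0,1)$ use the norm $\|u\|=\sup|u|/(1+\alpha U)$ on complex Borel functions. Let $\Gamma_0u=\pi(u)1$. If $\|u\|\le1$, write $u=u_1+u_2$ with $|u_1|\le1$ and $|u_2|\le\alpha U$. Apply \eqref{duh} and Lemma \ref{erg} to $u_1$, and Lemma \ref{lyap} to $u_2$. With $n=\lceil t_0/\eta\rceil$ we obtain
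\[
\|\K^n-\Gamma_0\|\le(\gamma+Ct_0r)/\alpha+e^{-ct_0}+C\alpha .
\]
Choose $\alpha$, $\gamma$, $t_0$ and $c_1$, in this order, so that $\|\Gamma_0\|\le2$, $\|1\|\ge1/2$ and $\|\K^n-\Gamma_0\|\le1/40$.

Outside the open discs of radius $1/4$ about $0$ and $1$, the resolvent of the projection $\Gamma_0$ has norm at most $20$. So every operator on the segment from $\Gamma_0$ to $\K^n$ has resolvent of norm at most $40$ there. By continuity, the Riesz projection $\Gamma$ of $\K^n$ for the disc about $1$ has rank one. The contour integrals give $\|\Gamma\|\le10$ and $\|\K^{nl}(I-\Gamma)\|\le10\cdot4^{-l}$. Since $\K$ commutes with $\Gamma$, we have $\K\Gamma=\vartheta\Gamma$ for some $\vartheta$ with $|\vartheta|^n\ge3/4$. Lemma \ref{lyap} gives $\sup_k\|\K^k\|\le C$, and therefore
\[
\|\K^m(I-\Gamma)\|\le C4^{-m/n}\le C|\vartheta|^m .
\]
By \eqref{duh}, the function $1-\Gamma1=\sum_{l\ge0}\K^{nl}(I-\Gamma)(1-\K^n1)$ has norm at most $Cr$. Now
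\[
\K^m1=\vartheta^m\Gamma1+\K^m(I-\Gamma)(1-\Gamma1),
\]
so $\E\K^m1(\omega_0)=\vartheta^m(1+O(r))$.

It remains to locate $\vartheta$. Lemma \ref{corr} gives $\|\Gamma\tp\|\ge1/2-Cr\ge1/4$. Applying $\Gamma$ to $\K\tp-e^{\eta\Lambda}\tp$ then yields
\[
|\vartheta-e^{\eta\Lambda}|\le C\eta\e r(1+|\beta|/\lambda).
\]
The right side is at most $C\eta r$, since $\e|\beta|\le\lambda$. Taking logarithms and multiplying by $m$ proves \eqref{k1}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail}]
Write $\lambda=\lambda_x$. By the intermediate value theorem there is $\theta\in[0,C\lambda]$ such that
\[
\theta^2V_*=x'^2,\qquad V_*=TA(\theta,\theta^2/2)\in[\sigma^2T/2,\,2\sigma^2T].
\]
For $\kappa'\in\{0,\kappa\}$ put $Y_{\kappa'}=S-\frac\theta2(V+\kappa'Q+V_*)$. For every $t\ge0$ we have $x'\sqrt t=\frac\theta2(t+V_*)-\frac\theta2(\sqrt t-\sqrt{V_*})^2$. Hence
\begin{equation}\label{sand}
\{Y_\kappa>0\}\subset\{S>x'\sqrt{V+\kappa Q}\}\subset\Big\{Y_0>-\frac{\theta(V-V_*)^2}{2V_*}\Big\}.
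\end{equation}
We shall apply Lemma \ref{key} with one sufficiently large fixed $B$. By \eqref{k2} and \eqref{negl}, the event $\mathcal E^c$ contributes $O(\Delta\bP(x'))$. So we may work with $\E_*[Z]=e^{x'^2/2}\E[Z\X;\mathcal E]$.

\textit{a) Fourier transforms.} Let $Y=Y_{\kappa'}$ and $\theta'=\theta+T^{-1/2}$. For real $\gamma$ define a finite positive measure on $\R$ by
\[
\mathfrak m_\gamma(I)=\E_*\big[e^{\theta'Y+\gamma(V-V_*)};Y\in I\big].
\]
Let $|t|,|\gamma|\le c_*$, where $c_*$ is a small constant, and put
\[
w=T^{-1/2}+it,\qquad z=\theta+w,\qquad s=z\theta/2-\gamma,\qquad\text{so that}\quad\beta=zw/2+\gamma .
\]
Then $r\le C(\lambda+|t|+|\gamma|)$, $|\beta|\le r$ and $\e\le\lambda$. Lemma \ref{key} applies with the penalty $\chi(J)e^{-z\theta\kappa'J^2/2}$. We have
\[
TA(z,s)=V_*+O(T(|w|+|\gamma|)),\qquad x'^2/2-(z\theta/2+\gamma)V_*+\beta V_*=V_*w^2/2 .
\]
Also $T\e r|\beta|/\lambda\le CT\e r+CT|\beta|(|t|+|\gamma|)$. Thus $\hat{\mathfrak m}_\gamma(t)=\int e^{ity}\mathfrak m_\gamma(\mathrm dy)$ satisfies
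\[
\hat{\mathfrak m}_\gamma(t)=e^{V_*w^2/2+\mathcal R'},\qquad|\mathcal R'|\le Cr\rho\sqrt T+CT(r|w|+|\gamma|)(|w|+|\gamma|).
\]
For small $c_*$ and $\Delta$, Young's inequality gives $|\mathcal R'|\le V_*t^2/4+C(1+T\gamma^2)$. When $\gamma=0$ we also have $|\mathcal R'|\le C\Delta(1+\sqrt T|t|)^3$. Therefore
\begin{equation}\label{ft}
|\hat{\mathfrak m}_\gamma(t)|\le Ce^{CT\gamma^2-cTt^2},\qquad|\hat{\mathfrak m}_0(t)-e^{V_*w^2/2}|\le C\Delta e^{-cTt^2}.
\end{equation}
Esseen's concentration inequality states that a finite positive measure $\mathfrak m$ gives each unit interval mass at most $C\int_{-c_*}^{c_*}|\hat{\mathfrak m}(t)|\dif t$; see \cite[Chapter III]{Petrov}. So
\begin{equation}\label{loc}
\mathfrak m_\gamma(I)\le CT^{-1/2}e^{CT\gamma^2}\qquad\text{for every unit interval }I .
\end{equation}

\textit{b) The linear events.} The function $e^{V_*w^2/2}$ is the Fourier transform of $\mathfrak g(\mathrm dy)=e^{y/\sqrt T}N(0,V_*)(\mathrm dy)$, whose density is at most $CT^{-1/2}$. With $g(y)=e^{-\theta'y}1_{\{y>0\}}$ we have
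\[
\mathfrak m_0(g)=\E_*[1;Y>0],\qquad\mathfrak g(g)=e^{x'^2/2}\bP(x').
\]
Fix a probability density $k$ with finite first absolute moment and Fourier transform supported in $[-c_*,c_*]$. Since $\|g\|_{L^1}=1/\theta'$, Fourier inversion and \eqref{ft} give
\[
|(\mathfrak m_0-\mathfrak g)(g*k)|\le\frac{C\Delta}{\theta'\sqrt T}\le\frac{C\Delta}{1+x'} .
\]
The total variation of $g$ is $2$. By Fubini's theorem and \eqref{loc},
\[
\int|g(y)-g(y-y')|\,(\mathfrak m_0+\mathfrak g)(\mathrm dy)\le C(1+|y'|)T^{-1/2}.
\]
So replacing $g*k$ by $g$ costs at most $CT^{-1/2}\le C\Delta/(1+x')$. For both values of $\kappa'$ we conclude that
\begin{equation}\label{lin}
\E_*[1;Y_{\kappa'}>0]=e^{x'^2/2}\bP(x')(1+O(\Delta)).
\end{equation}

\textit{c) The quadratic term.} If $\theta=0$, then \eqref{sand} and \eqref{lin} finish the proof. Otherwise, the part of the last event in \eqref{sand} on which $Y_0\le0$ is covered by
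\[
\mathcal A_j=\{-j-1<Y_0\le-j,\ \theta(V-V_*)^2>2jV_*\},\qquad j=0,1,\dots
\]
Since $V\le M_1T$, these events are empty unless $j\le C\theta T$. In that case $\gamma_j=\sqrt{j/T}\le C\sqrt\theta\le c_*$, and $\gamma_j|V-V_*|\ge cj/\sqrt\theta$ on $\mathcal A_j$. Apply \eqref{loc} with $\kappa'=0$ and $\gamma=\pm\gamma_j$. As $\theta$ is small,
\[
\E_*[1;\mathcal A_j]\le CT^{-1/2}\exp\{\theta'(j+1)-cj/\sqrt\theta+Cj\}\le CT^{-1/2}e^{-j}.
\]
The sum over $j$ is at most $C\Delta/(1+x')$. Together with \eqref{sand} and \eqref{lin}, this proves the lemma.
\end{proof}

\appendix

\section{Proof of Lemma \ref{mod}}\label{appA}

Let $\varsigma_i(\omega)\in\R^d$ be the coordinates of $\nabla\psi(\omega,\cdot)-\nabla P(\omega)$ in an orthonormal basis of $L^2(\nu)$. Then
\[
\Sigma=\sum_i\varsigma_i\varsigma_i^\top,\qquad\tr\Sigma(\omega)\le C[\omega]^2,\qquad\sum_i|\varsigma_i(\omega)-\varsigma_i(\omega')|^2\le L^2|\omega-\omega'|^2 .
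\]
We realize the SDE of \cite{DFL} by adding $\sqrt\eta\sum_i\varsigma_i(X_t)\dif\mathbf B^i_t$ to \eqref{sde}, with independent real Brownian motions $\mathbf B^i$. Couple two copies $X,X'$ started at $\omega,\omega'$ by reflecting $\mathbf B$ and sharing the $\mathbf B^i$. For small $\eta$, their distance $R$ has drift at most $b_0-2KR+\eta L^2R/2\le b_0-KR$. Its quadratic variation rate lies between $4\delta$ and $4\delta+\eta L^2R^2$. Since $F_0,F_1$ are concave, \eqref{coup} still holds. The integral formula for $\hat f\in C^2$ in \cite[Lemma 3.3]{DFL} gives
\begin{equation}\label{fhat}
\hat f(\omega)-\hat f(\omega')=-\E\int_0^\tau(h(X_t)-h(X_t'))\dif t ,
\end{equation}
so $|\nabla\hat f|\le C$.

We need a weighted version of \eqref{coup}, in the manner of \cite{EGZ}. Let $Z=(|X|^2+|X'|^2)^{1/2}$ and $\mathcal V=C_5+Z^2$. The drift of $\mathcal V$ is at most $C-cZ^2$, and $F_0(R)\le CZ$. Since $F_0'(R)\le C/(1+R)$, the covariation rate of $F_0(R)$ and $\mathcal V$ is at most $C(Z+\sqrt\eta Z^2)$. By \eqref{ode}, the drift of $F_0(R)\mathcal V$ before $\tau$ is at most
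\[
-\mathcal V+C+C(Z+\sqrt\eta Z^2)\le-\mathcal V/2
\]
for large $C_5$ and small $\eta$. Hence
\begin{equation}\label{wc}
\E\int_0^\tau\mathcal V_t\dif t\le C|\omega-\omega'|([\omega]^2+[\omega']^2).
\end{equation}

The generator of $X$ maps $f$ to $h-\pi(h)+\eta\phi$, where $\phi=\frac12\tr(\Sigma\nabla^2f)$ satisfies $|\phi|\le C[\omega]^2$. The drift bound above gives $\hat\pi([\cdot]^2)\le C$. Integrating against $\hat\pi$, we obtain $|\hat\pi(h)-\pi(h)|=\eta|\hat\pi(\phi)|\le C\eta$.

By \eqref{coup}, $\E R_t\to0$ along a sequence of times tending to infinity. It\^o's formula along this sequence shows that $f$ satisfies \eqref{fhat} with $h+\eta\phi$ in place of $h$. Subtract the two formulas, apply \eqref{wc}, and let $\omega'\to\omega$. This gives $|\nabla\hat f-\nabla f|\le C\eta[\omega]^2$. Both gradients are bounded, so \eqref{adm} follows. \qed

\section{Proof of the ergodicity estimate}\label{appB}

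We prove Lemma \ref{erg}. Let $\eta\le t_1\le1$, $t_0\ge4$, $j=\lceil t_1/\eta\rceil$ and $u_1=H^ju$. Gaussian smoothing gives $\Lip(H^iu)\le C(i\eta)^{-1/2}$. Hence $|(\mathcal P-H)H^{i-1}u|\le C\eta(i\eta)^{-1/2}[\omega]$ for $i\ge1$. Telescoping and Lemma \ref{mom} yield
\[
|\mathcal P^nu-\mathcal P^{n-j}u_1|\le C\sqrt{t_1}\,[\omega].
\]
The gradient of the density of $\pi$ has $L^1$ norm at most $C$, so $|\pi(u_1)-\pi(u)|\le C\sqrt{t_1}$.

Start \eqref{sgld} and \eqref{sde} at $\omega$ and drive them by the same Brownian increments. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum d_i|^p\le2\sum\E|d_i|^p$ for real martingale differences. Applied to each coordinate, it gives
\[
\E\Big|\eta\sum_{i=1}^k(G_i-\nabla P(\omega_{i-1}))\Big|\le C(t_0\e)^{1/p}[\omega]\qquad(k\le n).
\]
The Riemann sum for $\int_0^{k\eta}\nabla P(X_t)\dif t$ has $L^1$ error at most $Ct_0\sqrt\eta[\omega]$. By Gronwall's inequality, $\E|\omega_k-X_{k\eta}|\le C_{t_0}\e^{1/p}[\omega]$ for $k\le n$.

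Finally, \eqref{coup} with $X_0'\sim\pi$ gives $|\E u_1(X_t)-\pi(u_1)|\le2\PP(\tau>t)\le C[\omega]/t$. Take $t=(n-j)\eta\ge t_0/2$ and combine the four estimates:
\[
|\mathcal P^nu(\omega)-\pi(u)|\le\big(C\sqrt{t_1}+C/t_0+C_{t_0}t_1^{-1/2}\e^{1/p}\big)[\omega].
\]
Choose $t_1$ small, then $t_0$ large, then $\eta$ small. \qed

\end{document}
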